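# Mean Value Theorems in the Order of Differentiation for Distributed-Order Fractional Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** At each instant, a distributed-order derivative is a multiple of a derivative of one intermediate order. We ask whether solutions, optimal values and switching times have the same property. For the scalar relaxation equation with orders in any subinterval of $[0,1]$, we prove that at every given time the slowest distribution is a single order and the fastest is a mixture of the two extreme orders. This principle extends to the norm of self-adjoint dissipative systems and to a terminal control problem for linear relaxation systems, provided the orders do not exceed $\beta_0\approx0.939$. It extends to a Lagrange problem for these systems if the orders do not exceed $\beta_1\approx0.635$. For the two control problems, these critical orders are sharp. We determine exactly when the scalar equation admits an intermediate order for every distribution on $[0,1]$. We also find the exact horizon up to which the optimal values of all monotone nonlinear problems admit one, for orders bounded away from zero. As an example, we settle when a published formula for an optimal switching time is valid for all distributions of a given mass.

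**Keywords:** distributed-order fractional calculus; optimal control; mean value theorem; Mittag-Leffler function; log-concavity.

## 1. Introduction

Caputo [1] introduced derivatives of distributed order to describe media whose memory follows no single power law. They became a standard model of anomalous diffusion through the work of Chechkin, Gorenflo and Sokolov [2], and Kochubei [3] developed their analytic theory. Almeida and Morgado [4] brought them into the calculus of variations, and Ndaïrou and Torres [5,6] into optimal control.

A recurring device in [5,6] is the mean value theorem, applied in the order of differentiation:
$$
\int_0^1\psi(\alpha)\,{}^CD^\alpha x(t)\,d\alpha=m\,{}^CD^{\bar\alpha}x(t),\qquad m=\int_0^1\psi(\alpha)\,d\alpha .
$$
In the example of [6], even the optimal switching time is written in terms of $\bar\alpha$. However, $\bar\alpha$ depends on $t$ and on $x$, so it cannot be treated as a constant when the equation is integrated. A natural question remains. *Once the horizon is fixed, does some single order reproduce the final state, the optimal value or the switching time? If not, what takes its place?*

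A single order does not always exist. Take $\psi\equiv1$, right-hand side $1$ and $x(0)=0$. The solution has Laplace transform $\log s/(s(s-1))$, so
$$
x(1)=\gamma_{\rm E}+\int_0^\infty\frac{e^{-s}}{1+s}\,ds\approx1.174,
$$
where $\gamma_{\rm E}$ is Euler's constant. Every single order gives $1/\Gamma(1+\alpha)<1.13$.

We show that one half of the mean value property survives at all horizons. Let $S$ solve the distributed-order relaxation equation with rate $\lambda\ge0$ and $S(0)=1$, for any probability distribution of orders on $[\alpha_1,\alpha_2]\subseteq[0,1]$. Then
$$
S(t)\le\max_{\alpha_1\le\alpha\le\alpha_2}E_\alpha(-\lambda t^\alpha)\qquad\text{for all }t>0, \tag{1}
$$
where $E_\alpha$ is the Mittag-Leffler function. The optimal lower bound is attained by a mixture of $\alpha_1$ and $\alpha_2$ alone. For two control problems for linear relaxation systems, the analogous bounds hold up to the critical orders $\beta_0$ and $\beta_1$. Beyond these orders they can fail, already in dimension two. We then give necessary and sufficient conditions for the full mean value property, for the scalar equation and for monotone nonlinear problems.

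The closest earlier comparisons with single orders are asymptotic, as $t\to0$ or $t\to\infty$ [3,7,8]. For all times, Vergara and Zacher [9] bounded $S$ on both sides by expressions involving the kernel of the given operator and its inverse. For a single order, such bounds are due to Simon [10]. In contrast, (1) is the exact envelope over all distributions. Monotonicity in a single order has been used in inverse problems [11], and the fractional mean value theorems of Diethelm [12] concern an intermediate time. We know of no earlier result on an intermediate order for solutions.

Our main tool is the log-concavity of a Riemann–Liouville integral as a function of its order. For log-concave integrands this is classical [13], and related series are studied in [14]. Our integrands need not be log-concave, and this is where the critical orders arise. We also borrow the first-variation argument of optimal design [15] and the sign-change argument of Karlin and Novikoff [16]. No result of [5,6] is used in the proofs.

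Section 2 fixes notation and collects the tools. Section 3 contains the sensitivity analysis, the extremal principle (Theorem 1), its sharpness (Theorem 2) and the two mean value theorems (Theorems 3 and 4). Section 4 returns to the example of [6], and Section 5 concludes.

## 2. Preliminaries

For $t>0$ and real $p$, put $g_p(t)=t^{p-1}/\Gamma(p)$. We write $I^pw=g_p*w$ for $p>0$, $I^0w=w$, and $\widehat w$ for the Laplace transform.

Throughout, $\Delta=[\alpha_1,\alpha_2]\subseteq[0,1]$ with $\alpha_1<\alpha_2$, and $\mathcal P(\Delta)$ is the weakly compact set of probability measures on $\Delta$. Normalizing the mass to one amounts to dividing the dynamics by $m$. A *density* is a measure $\psi(\alpha)\,d\alpha\in\mathcal P(\Delta)$ with $\psi$ continuous on $[0,1]$. Densities are dense in $\mathcal P(\Delta)$. The *extreme mixtures* are
$$
\mu^\theta=(1-\theta)\delta_{\alpha_1}+\theta\delta_{\alpha_2},\qquad 0\le\theta\le1 .
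$$

**Definition 1.** The Caputo derivative with distribution $\mu\in\mathcal P(\Delta)$, and its symbol, are
$$
{}^C\mathbb D^\mu x=\int{}^CD^\alpha x\,d\mu(\alpha),\qquad \Phi_\mu(s)=\int s^\alpha\,d\mu(\alpha),
$$
where ${}^CD^0x=x-x(0)$.

**Definition 2.** For $p>0$, the class $\mathcal K_p$ consists of the functions $w\ge0$ that are locally integrable on $[0,\infty)$ and for which $t^{1-p}w(t)$ is non-increasing on $(0,\infty)$.

The class $\mathcal K_p$ is a convex cone, contains $g_p$, and grows with $p$.

**Lemma 1** (Properties of $\mathcal K_p$).

1. If $v\in\mathcal K_p$ and $w\in\mathcal K_q$, then $v*w\in\mathcal K_{p+q}$, and $v*w$ is continuous on $(0,\infty)$.
2. If $w\in\mathcal K_3$, then $t\,w(t)\le3e\,\widehat w(1/t)$.
3. If $w_n,w\in\mathcal K_p$, $w$ is continuous on $(0,\infty)$ and $\widehat w_n\to\widehat w$ pointwise, then $w_n\to w$ locally uniformly on $(0,\infty)$.

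*Proof.* The first claim follows from $(v*w)(t)=t\int_0^1v(tx)w(t-tx)\,dx$ and dominated convergence. For the second, $\widehat w(1/t)\ge e^{-1}w(t)\int_0^t(s/t)^2\,ds$. For the third, the continuity theorem for Laplace transforms shows that the monotone functions $t^{1-p}w_n(t)$ converge vaguely on $(0,\infty)$. Their limit is continuous, so the convergence is locally uniform. ∎

**Lemma 2** (Resolvent kernel; cf. [3]). Let $0<\beta\le1$, $\mu\in\mathcal P([0,\beta])$, $\mu\ne\delta_0$ and $\lambda\ge0$. There is a positive, completely monotone function $r_{\mu,\lambda}\in\mathcal K_\beta$ with $\widehat r_{\mu,\lambda}=1/(\Phi_\mu+\lambda)$.

*Proof.* The function $\phi(z)=\lambda+\int z^{\alpha/\beta}d\mu(\alpha)$ is an unbounded complete Bernstein function. The reciprocal of a nonzero complete Bernstein function is a Stieltjes function [17, Theorem 7.3]. Hence $1/\phi(z)=\int_{[0,\infty)}(z+y)^{-1}\sigma(dy)$ for a positive measure $\sigma\neq0$. Setting $z=s^\beta$ gives
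$$
r_{\mu,\lambda}(t)=t^{\beta-1}\int E_{\beta,\beta}(-yt^\beta)\,\sigma(dy).
$$
Since $E_\beta(-x)$ is completely monotone [18], the function $E_{\beta,\beta}(-x)=-\beta\frac{d}{dx}E_\beta(-x)$ is positive and decreasing. Thus $r_{\mu,\lambda}\in\mathcal K_\beta$. The same representation with $\beta=1$ gives complete monotonicity. ∎

As usual, ${}^C\mathbb D^\mu x=f$ is understood in the integral form $x=x(0)+r_{\mu,0}*f$. The *step response* and the *relaxation function* are
$$
X_{\mu,\lambda}=I^1r_{\mu,\lambda},\qquad S_{\mu,\lambda}=1-\lambda X_{\mu,\lambda}.
$$
They solve ${}^C\mathbb D^\mu X=1-\lambda X$ with $X(0)=0$, and ${}^C\mathbb D^\mu S=-\lambda S$ with $S(0)=1$. For $\mu\neq\delta_0$, the function $X_{\mu,\lambda}$ is strictly increasing with limit $1/(\lambda+\mu\{0\})$, so $0<S_{\mu,\lambda}\le1$. We set $X_{\delta_0,\lambda}=1/(1+\lambda)$. Then
$$
X_{\delta_\alpha,0}=g_{1+\alpha},\qquad S_{\delta_\alpha,\lambda}(t)=E_\alpha(-\lambda t^\alpha),
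$$
with $E_0(-\lambda)=1/(1+\lambda)$. By Lemma 1(3), $X_{\mu,\lambda}(t)$ is jointly continuous in $(\mu,\lambda,t)$ for $t>0$.

Finally, let $\Psi=\Gamma'/\Gamma$ and
$$
P=\Psi+\sqrt{\Psi'},\qquad Q=\Psi-\sqrt{\Psi'} .
$$
For $p>0$, the map $p\mapsto g_p(t)$ is strictly log-concave, and
$$
\partial_pg_p(t)=(\log t-\Psi(p))\,g_p(t),\qquad \partial_p^2g_p(t)=(\log t-P(p))(\log t-Q(p))\,g_p(t). \tag{2}
$$
Write $\zeta_k(x)=\sum_{j\ge0}(x+j)^{-k}$, so that $\Psi'=\zeta_2$ and $\Psi''=-2\zeta_3$. We use the known inequalities (see, e.g., [19])
$$
\zeta_2(x)>\frac1x+\frac1{2x^2},\qquad \zeta_2(x)<\frac1{x-1/2}\quad(x>\tfrac12),\qquad 2\zeta_3<\zeta_2^2 . \tag{3}
$$
The first two are the trapezoid and midpoint bounds. For the third, $D=\zeta_2^2-2\zeta_3$ vanishes at infinity, and $D(x)-D(x+1)=2x^{-2}\big(\zeta_2(x)-\frac1x-\frac1{2x^2}\big)>0$.

## 3. Main Results

Fix $T>0$. We consider the *relaxation system*
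$$
{}^C\mathbb D^\mu x_i=-\lambda_ix_i+\sum_{j=1}^l b_{ij}u_j,\qquad x_i(0)=0,\qquad i=1,\dots,n, \tag{4}
$$
and the two optimal values
$$
V_0(\mu)=\sup_u\sum_ix_i(T),\qquad V_1(\mu)=\sup_u\int_0^T\Big(\sum_ix_i(t)-\sum_jc_j(u_j(t))\Big)dt .
$$
The assumptions are as follows.

- All $\lambda_i$ and $b_{ij}$ are non-negative.
- Each control $u_j$ is measurable, with values in a non-empty compact set $\Omega_j\subset[0,\infty)$.
- Each cost $c_j$ is continuous on $\Omega_j$.

For instance, ${}^C\mathbb D^\mu\xi=-A\xi+bu$, with output $\langle b,\xi\rangle$ and a symmetric matrix $A\ge0$, takes the form (4) after diagonalization.

Put $Y_j=\sum_ib_{ij}X_{\mu,\lambda_i}$ and $\Lambda_j(y)=\max_{v\in\Omega_j}(yv-c_j(v))$. Since $x_i=r_{\mu,\lambda_i}*\sum_jb_{ij}u_j$, we have $\int_0^T\sum_ix_i\,dt=\sum_j\int_0^TY_j(T-t)u_j(t)\,dt$. Pointwise maximization gives
$$
V_0(\mu)=\sum_j(\max\Omega_j)\,Y_j(T),\qquad V_1(\mu)=\sum_j\int_0^T\Lambda_j(Y_j(t))\,dt . \tag{5}
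$$
These formulas also define the values at $\delta_0$, and they are continuous in $\mu$.

### 3.1. Sensitivity Analysis

We perturb the distribution by moving a small mass to one order:
$$
\mu_\varepsilon=(1-\varepsilon)\mu+\varepsilon\delta_\alpha,\qquad \alpha\in\Delta .
$$

**Lemma 3** (Differentiability in the distribution). Let $\alpha_1>0$, $\lambda\ge0$ and $H(\alpha,t)=I^{1-\alpha}(r_{\mu,\lambda}*r_{\mu,\lambda})(t)$. For every $t>0$,
$$
\lim_{\varepsilon\downarrow0}\frac{X_{\mu_\varepsilon,\lambda}(t)-X_{\mu,\lambda}(t)}{\varepsilon}=\int H(\alpha',t)\,d\mu(\alpha')-H(\alpha,t).
$$
On $(0,T]$, the quotients are bounded in absolute value by $Ct^{-\alpha_2}$, with $C$ depending only on $T$.

*Proof.* Put $H_\varepsilon(\alpha,\cdot)=I^{1-\alpha}(r_{\mu,\lambda}*r_{\mu_\varepsilon,\lambda})$. This function is continuous and belongs to $\mathcal K_3$. Its transform is $s^{\alpha-1}/((\Phi_\mu+\lambda)(\Phi_{\mu_\varepsilon}+\lambda))$. Every symbol is at least $\min(1,s)$, so Lemma 1(2) gives
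$$
0\le H_\varepsilon(\alpha,t)\le3e\max(1,t)^2\,t^{-\alpha}.
$$
Comparing Laplace transforms, the quotient equals $\int H_\varepsilon(\alpha',t)\,d\mu(\alpha')-H_\varepsilon(\alpha,t)$. Now use Lemma 1(3) and dominated convergence. ∎

The shape of $H$ as a function of the order is therefore decisive. We first define the critical orders.

**Lemma 4** (Critical orders). For $\nu\in\{0,1\}$, the function $\beta\mapsto P(1-\beta)-Q(1+\nu+\beta)$ is strictly decreasing on $(0,1)$ and has a zero $\beta_\nu$. With $p_\nu=2\beta_\nu+\nu$,
$$
Q(\gamma+p_\nu)<P(\gamma)\qquad\text{for }1-\beta_\nu<\gamma\le1 .
$$

Numerically, $\beta_0\approx0.939$ and $\beta_1\approx0.635$. These decimal values are not used in the proofs.

*Proof.* We have $P'=\zeta_2-\zeta_3/\sqrt{\zeta_2}$ and $Q'=\zeta_2+\zeta_3/\sqrt{\zeta_2}$. Both are positive, because $\zeta_3<\zeta_2^{3/2}$. This gives the stated monotonicity.

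We claim that, for $p\ge7/4$, the function $P(\gamma)-Q(\gamma+p)$ is strictly increasing on $(0,1]$. Put $z=\gamma+1\le2$, $\sigma=\zeta_2(z)$ and $R=\sqrt{1+\gamma^2\sigma}$. Separating the first term of each series gives
$$
P'(\gamma)=\sigma+\frac1R\Big(\frac{\sigma}{R+1}-\gamma\zeta_3(z)\Big).
$$
By (3), $\gamma\sigma<2/3$, whence $R<2$ and $\gamma\zeta_3(z)<\sigma/3$. So $P'(\gamma)>\sigma$. Again by (3), $Q'<\zeta_2(1+\frac12\sqrt{\zeta_2})$ and $\zeta_2(\gamma+p)<1/(z+\frac14)$. Therefore
$$
Q'(\gamma+p)<\frac{1+1/(2\sqrt z)}{z+1/4}\le\frac{1+3/(4z)}{z+1/4}<\frac1z+\frac1{2z^2}<\sigma,
$$
and the claim follows.

Next, $P(\frac18)>\Psi(\frac18)+8=\Psi(\frac98)$, while (3) gives
$$
\Psi(\tfrac{15}8)-\Psi(\tfrac98)<\log\tfrac{11}5<0.8<\sqrt{\pi^2/6-1}<\sqrt{\Psi'(\tfrac{15}8)} .
$$
Hence $P(\frac18)>Q(\frac{15}8)$, and the claim with $p=7/4$ yields $P(\frac58)>Q(\frac{19}8)$. The function in the statement is thus positive at $\beta=\frac78-\frac\nu2$. It is negative near $\beta=1$, since
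$$
P(0^+)=\Psi(1)<\Psi(1)+1-\sqrt{\Psi'(2)}=Q(2)\le Q(2+\nu).
$$
So $\beta_\nu$ exists and $p_\nu>7/4$. Finally, $P(\gamma)-Q(\gamma+p_\nu)$ vanishes at $\gamma=1-\beta_\nu$ and is strictly increasing. ∎

In the next two proofs we use that, for a smooth function $h>0$ and any constant $c$,
$$
(\log h)''=\frac{h''+2ch'+c^2h}{h}-\Big(\frac{h'}h+c\Big)^2\le\frac{h''+2ch'+c^2h}{h}. \tag{6}
$$
Rescaling time multiplies $I^\gamma w(T)$ by a log-linear factor, so in both proofs we take $T=1$.

**Lemma 5** (Log-concavity on a cone). If $w\in\mathcal K_{p_\nu}$ is positive and continuous, then $\gamma\mapsto I^\gamma w(T)$ is strictly log-concave on $[1-\beta_\nu,1]$.

*Proof.* Write $p=p_\nu$ and $h(\gamma)=\int_0^1g_\gamma(s)w(1-s)\,ds$. Fix $\gamma\in(1-\beta_\nu,1]$, and apply $\mathcal L=(\partial_\gamma+c)^2$ at that point, with the constant $c=P(\gamma)$. By (2),
$$
\mathcal Lg_\gamma(s)=\log s\,\big(\log s+2\sqrt{\Psi'(\gamma)}\big)\,g_\gamma(s).
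$$
This is positive on $(0,s_0)$ and negative on $(s_0,1)$, where $s_0=\exp(-2\sqrt{\Psi'(\gamma)})$. The ratio $w(1-s)/g_p(1-s)$ is non-decreasing in $s$. Let $C>0$ be its value at $s_0$. Then
$$
\mathcal Lh\le C\int_0^1\mathcal Lg_\gamma(s)\,g_p(1-s)\,ds=C\,\mathcal Lg_{\gamma+p}(1)=\frac{C\,\big(c-P(\gamma+p)\big)\big(c-Q(\gamma+p)\big)}{\Gamma(\gamma+p)} .
$$
The first bracket is negative because $P$ increases. The second is positive by Lemma 4. We conclude by (6). ∎

For a convolution square, no restriction on the order is needed.

**Lemma 6** (Log-concavity for squares). If $r$ is positive, completely monotone and integrable near $0$, then $\gamma\mapsto I^\gamma(r*r)(T)$ is continuous and strictly log-concave on $[0,1]$.

*Proof.* Put $w=r*r$. The function $w(t)/t=\int_0^1r(tx)r(t-tx)\,dx$ is completely monotone. Hence $w(t)=t\sum_{k\ge0}d_k(1-t)^k$ on $(0,1]$, with $d_k\ge0$, and
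$$
d_0=w(1),\qquad d_1=w(1)-w'(1),\qquad Z:=\sum_{k\ge1}\frac{d_k}{(k+1)(k+2)}=\int_0^1w\,dt-\frac{d_0}2<\infty .
$$
Termwise integration gives $I^\gamma w(1)=N(\gamma)/\Gamma(\gamma+2)$, where
$$
N=d_0+\sum_{k\ge1}d_kn_k,\qquad n_k=\gamma(\gamma+1)q_k,\qquad q_k=\frac1{(\gamma+k)(\gamma+k+1)} .
$$
The series converges locally uniformly for $\operatorname{Re}\gamma>-1$. It suffices to prove that $(\log N)''<\Psi'(\gamma+2)$ for $\gamma>0$.

Let $\sigma_k=(\gamma+k)^{-1}+(\gamma+k+1)^{-1}$. Then $q_k'=-\sigma_kq_k$ and $q_k''=(\sigma_k^2-\sigma_k')q_k\le3\sigma_kq_k/(\gamma+1)$. Consequently,
$$
n_k'=q_k\big[2\gamma+1-\gamma(\gamma+1)\sigma_k\big],\qquad n_k''\le q_k\big[2-(2+\gamma)\sigma_k\big]. \tag{7}
$$

*Case 1: $\gamma\ge1/4$.* With $c=-1/(2\gamma+1)$, (7) gives $n_k''+2cn_k'\le0$. By (6) and (3),
$$
(\log N)''\le\frac1{(2\gamma+1)^2}\le\frac1{\gamma+2}<\Psi'(\gamma+2).
$$

In the remaining cases $\gamma<1/4$, so $\Psi'(\gamma+2)>1/2$ by (3). From $n_1=\gamma/(\gamma+2)$ we get $n_1\le\frac19$, $n_1'\ge\frac{32}{81}$ and $n_1''\le-\frac13$.

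*Case 2: $\gamma<1/4$ and $d_1\ge d_0/2$.* We have $n_1''-2n_1'+n_1\le-1$. For all $k\ge1$, (7) gives
$$
n_k''-2n_k'+n_k\le q_k\big[\gamma^2-3\gamma-(2-\gamma-2\gamma^2)\sigma_k\big]\le0 .
$$
By (6) with $c=-1$, we obtain $(\log N)''\le(d_0-d_1)/N\le1/2$.

*Case 3: $\gamma<1/4$ and $d_1<d_0/2$.* Put $b=r(1)$, $v=r-b$ and $a=\int_0^1v\,dt$. Then
$$
w(t)=b^2t+2b\int_0^tv\,ds+(v*v)(t).
$$
The function $v$ is non-increasing, non-negative on $(0,1]$ and non-positive on $[1,\infty)$. It follows that $(v*v)(1+\eta)\le(v*v)(1)$ for $0<\eta<1$. Hence
$$
w'(1)\le b^2,\qquad w(1)\ge b^2+2ab,\qquad \int_0^1w\,dt\le\frac{b^2}2+2ab+a^2 .
$$
These give $2ab\le d_1$, $\;b^2\ge d_0-d_1>d_1$ and $Z\le ab+a^2$. Therefore
$$
2Z\le d_1+\frac{d_1^2}{2b^2}\le\frac32d_1 .
$$
With $x=\gamma+k$, (7) yields
$$
n_k''\le\frac{2(x-1)}{x(x+1)^2}\le\frac2{(x+1)(x+2)}\le\frac2{(k+1)(k+2)} .
$$
For $k=1$ we use the better bound $n_1''\le-\frac13$. Thus $N''\le2Z-\frac23d_1\le\frac56d_1<N/2$, and $(\log N)''<1/2$. ∎

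### 3.2. The Extremal Principle and Its Sharpness

We say that a continuous function $F$ on $\mathcal P(\Delta)$ *satisfies the extremal principle* if
$$
\min_{\alpha\in\Delta}F(\delta_\alpha)\le F(\mu)\le\max_{0\le\theta\le1}F(\mu^\theta)\qquad\text{for all }\mu\in\mathcal P(\Delta). \tag{8}
$$
Dirac masses and extreme mixtures together form a connected set. So (8) implies a mean value alternative: *every value $F(\mu)$ is attained by a single order or by a mixture of the two extreme orders.*

**Theorem 1** (Extremal principle). Let $T>0$. Each of the following functions satisfies (8).

(a) $F(\mu)=X_{\mu,\lambda}(T)$, for every $\lambda\ge0$ and every $\Delta\subseteq[0,1]$. In particular, (1) holds.

(b) $F(\mu)=-\|x_\mu(T)\|^2$, provided $\alpha_2\le\beta_0$. Here $A\ge0$ is a self-adjoint operator in a Hilbert space, and $x_\mu(t)=S_{\mu,A}(t)x_0$ is the solution of ${}^C\mathbb D^\mu x=-Ax$, $x(0)=x_0$, given by the spectral calculus. In particular,
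$$
\|x_\mu(T)\|\le\max_{\alpha\in\Delta}\|E_\alpha(-T^\alpha A)x_0\| .
$$

(c) $F=V_\nu$, for $\nu\in\{0,1\}$, provided $\alpha_2\le\beta_\nu$.

Moreover, in case (a) with $\alpha_1>0$, every minimizer is a Dirac mass and every maximizer is an extreme mixture.

*Proof.* Property (8) passes to uniform limits. It also passes from the intervals $[\eta,\alpha_2]$, $\eta>0$, to $[0,\alpha_2]$: push $\mu$ forward by $\alpha\mapsto\max(\alpha,\eta)$ and use continuity and compactness. So we assume $\alpha_1>0$ and ignore constant $F$.

Suppose that for each $\mu$ there is a positive, continuous, strictly log-concave function $G$ on $\Delta$ such that
$$
\frac{d}{d\varepsilon}F(\mu_\varepsilon)\Big|_{\varepsilon=0^+}=\int G\,d\mu-G(\alpha)\qquad\text{for all }\alpha\in\Delta. \tag{9}
$$
If $\mu$ minimizes $F$, then $G\le\int G\,d\mu$ on $\Delta$. Hence $\mu$ is concentrated at the unique maximum point of $G$. If $\mu$ maximizes $F$, it is concentrated on the minimum points of $G$, which are endpoints of $\Delta$. It remains to establish (9). Write $w_\lambda=r_{\mu,\lambda}*r_{\mu,\lambda}$. By Lemmas 1 and 2, this function is positive, continuous and in $\mathcal K_{2\alpha_2}$.

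(a) By Lemma 3, $G(\alpha)=I^{1-\alpha}w_\lambda(T)$. Lemma 6 applies.

(b) We have $\|x_\mu(T)\|^2=\int S_{\mu,\lambda}(T)^2\rho(d\lambda)$, where $\rho$ is the spectral measure of $x_0$. The integrand is bounded and jointly continuous. By uniform approximation, we may take $\rho=\sum_i\rho_i\delta_{\lambda_i}$ with finitely many terms. Then $G(\alpha)=I^{1-\alpha}w(T)$ with
$$
w=2\sum_i\rho_i\lambda_iS_{\mu,\lambda_i}(T)\,w_{\lambda_i}\in\mathcal K_{p_0},
$$
and Lemma 5 applies.

(c) For $\nu=0$, (5) shows that the argument of (b) works with $w=\sum_{i,j}(\max\Omega_j)\,b_{ij}w_{\lambda_i}$.

Let $\nu=1$, and discard the indices $j$ with $Y_j\equiv0$. Each $\Lambda_j$ is convex, Lipschitz and non-decreasing. Replacing it by $\Lambda_j(y)+\eta y$ and letting $\eta\downarrow0$ afterwards, we may assume that its right derivative $\Lambda_j'$ is positive. Since $Y_j$ is strictly increasing, $\Lambda_j$ is differentiable at $Y_j(t)$ for all but countably many $t$.

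Define $v_j(t)=\Lambda_j'(Y_j(T-t))$ for $t<T$, and $v_j(t)=0$ for $t\ge T$. This function is non-increasing, so $v_j\in\mathcal K_1$. As $\alpha_2<1$, the bound in Lemma 3 allows us to differentiate (5) under the integral. We obtain (9) with $G(\alpha)=I^{1-\alpha}w(T)$, where
$$
w=\sum_{i,j}b_{ij}\,v_j*w_{\lambda_i}\in\mathcal K_{2\alpha_2+1}\subseteq\mathcal K_{p_1}.
$$
Lemma 5 applies once more. ∎

The restrictions in (c) cannot be weakened. Above the critical order, a very slow mode and a very fast mode together break the lower bound.

**Theorem 2** (Sharpness of the critical orders). Let $\nu\in\{0,1\}$ and $\beta_\nu<\alpha_0<1$. There is $T>0$ with the following property. For every sufficiently short interval $\Delta\ni\alpha_0$, there are a problem of the form (4) with $n=2$ and a density $\mu\in\mathcal P(\Delta)$ such that
$$
V_\nu(\mu)<\min_{\alpha\in\Delta}V_\nu(\delta_\alpha).
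$$

*Proof.* Put $q_-=1-\alpha_0$, $q_+=1+\nu+\alpha_0$, $T=\exp P(q_-)$ and $\omega(p)=g_p(T)$. Lemma 4 gives $\log T<Q(q_+)$. By (2),
$$
\omega'(q_-)>0,\qquad\omega''(q_-)=0,\qquad\omega'(q_+)<0,\qquad\omega''(q_+)>0 .
$$
Let $\kappa=-\omega'(q_+)/\omega'(q_-)>0$. For $\Delta\subset(0,1)$, define
$$
k_\mu(t)=\int g_{1-\alpha}(t)\,d\mu(\alpha),\qquad W(\mu)=I^\nu X_{\mu,0}(T)-\kappa\,k_\mu(T).
$$
We have $W(\delta_\alpha)=\omega(1+\nu+\alpha)-\kappa\,\omega(1-\alpha)$. By Lemma 3, the derivative of $W$ at $\delta_{\alpha_0}$ in the direction of $\delta_\alpha$ is $G(\alpha_0)-G(\alpha)$, where
$$
G(\alpha)=\omega(1+\nu+2\alpha_0-\alpha)+\kappa\,\omega(1-\alpha).
$$
At $\alpha_0$, both $W(\delta_\alpha)$ and $G(\alpha)$ have first derivative $0$ and second derivative $\omega''(q_+)>0$. So, on a short interval $\Delta$, the order $\alpha_0$ minimizes $W$ among single orders, yet mixing in any other order lowers $W$. By continuity, some density $\mu$ satisfies
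$$
W(\mu)<\min_{\alpha\in\Delta}W(\delta_\alpha). \tag{10}
$$

We now realize $W$ by control problems. For $\mu'\in\mathcal P(\Delta)$, the function $\lambda S_{\mu',\lambda}\in\mathcal K_1$ has transform $\lambda\Phi_{\mu'}/(s(\Phi_{\mu'}+\lambda))$. As $\lambda\to\infty$, this tends to $\Phi_{\mu'}/s=\widehat k_{\mu'}$. Lemma 1(3), applied along convergent sequences of measures, gives
$$
\lambda^2X_{\mu',\lambda}(t)=\lambda-k_{\mu'}(t)+o(1), \tag{11}
$$
uniformly for $\mu'\in\mathcal P(\Delta)$ and $t\in[T/2,T]$. Take $\lambda_1=0$, $\lambda_2=\lambda$, and all control sets equal to $[0,1]$.

For $\nu=0$, use one control with $b_{11}=1$ and $b_{21}=\kappa\lambda^2$. Then $V_0=\kappa\lambda+W+o(1)$ uniformly, and (10) proves the claim for large $\lambda$.

For $\nu=1$, use two controls, with
$$
(b_{ij})=\operatorname{diag}(1,\kappa\lambda^3),\qquad c_1=0,\qquad c_2(v)=\kappa\lambda^3X_{\mu,\lambda}(T-1/\lambda)\,v .
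$$
For the distribution $\mu$, the control $u_1=1$, $u_2=\mathbf 1_{[0,1/\lambda]}$ is optimal. Under any $\mu'$, this same control earns
$$
I^1X_{\mu',0}(T)+\kappa\lambda^3\int_{T-1/\lambda}^TX_{\mu',\lambda}(t)\,dt-\frac{c_2(1)}\lambda=W(\mu')+C_\lambda+o(1),
$$
by (11), with $C_\lambda$ independent of $\mu'$. Hence $V_1(\mu)=W(\mu)+C_\lambda+o(1)$, while $V_1(\delta_\alpha)\ge W(\delta_\alpha)+C_\lambda+o(1)$ uniformly in $\alpha$. We conclude by (10). ∎

### 3.3. Mean Value Theorems in the Order

For the scalar equation and the full range of orders used in [6], Theorem 1 leads to an exact criterion.

**Theorem 3** (Mean value theorem for the scalar equation). Let $\Delta=[0,1]$, $\lambda\ge0$ and $T>0$. The following are equivalent.

(i) For every density $\mu$ there is $\bar\alpha\in[0,1]$ with $X_{\mu,\lambda}(T)=X_{\delta_{\bar\alpha},\lambda}(T)$.

(ii) Either $\lambda=0$ and $T\ge2$, or $\lambda>0$ and $e^{\lambda T}\ge1+\lambda T+\lambda^2T$.

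If (ii) holds, then $X_{\mu,\lambda}(T)\le X_{\delta_1,\lambda}(T)$ for all $\mu$. If it fails, some density satisfies $X_{\mu,\lambda}(T)>\max_\alpha X_{\delta_\alpha,\lambda}(T)$.

*Proof.* The symbol of $\mu^\theta$ is $1-\theta+\theta s$. With $y=(1-\theta+\lambda)/\theta\in[\lambda,\infty]$, we find
$$
X_{\mu^\theta,\lambda}(T)=\xi(y):=\frac{(1+1/y)(1-e^{-yT})}{1+\lambda},\qquad 
\xi'(y)=\frac{Te^{-yT}}{1+\lambda}\Big(1-\sum_{k\ge2}\frac{y^{k-2}T^{k-1}}{k!}\Big).
$$
The sum increases to infinity with $y$, and (ii) says that it is at least $1$ at $y=\lambda$.

If (ii) holds, then $\xi$ is largest at $y=\lambda$, that is, at $\delta_1$. By Theorem 1(a), $X_{\mu,\lambda}(T)$ lies between two single-order values. The intermediate value theorem gives (i).

If (ii) fails, the maximum of $\xi$ exceeds its values at both endpoints. So neither $\delta_0$ nor $\delta_1$ maximizes $X_{\mu,\lambda}(T)$ over $\mathcal P([0,1])$. Nor does $\delta_\alpha$ with $0<\alpha<1$, by the last assertion of Theorem 1 applied on $[\alpha/2,1]$. The maximum therefore exceeds $\max_\alpha X_{\delta_\alpha,\lambda}(T)$, and the same is true of the value at a nearby density. ∎

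We turn to nonlinear problems of the form considered in [6]:
$$
V(\mu)=\sup_u\int_0^TL(t,x,u)\,dt,\qquad {}^C\mathbb D^\mu x=f(t,x,u),\qquad x(0)=x_0\in\mathbb R^n .
$$
The controls are measurable, with values in a non-empty closed set $\Omega\subseteq\mathbb R^l$. We call the problem *monotone* if the following conditions hold, with vectors ordered componentwise.

- The functions $f$ and $L$ are continuous, and Lipschitz in $x$ uniformly in $(t,u)$.
- They are bounded on $[0,T]\times\{x_0\}\times\Omega$.
- On $\{x\ge x_0\}$, we have $f\ge0$, and both $f$ and $L$ are non-decreasing in $x$.

**Theorem 4** (Mean value theorem for monotone problems). Let $0<\alpha_1<\alpha_2\le1$. Set
$$
T^*=\left(\frac{\Gamma(\alpha_1)}{\Gamma(2\alpha_1-\alpha_2)}\right)^{1/(\alpha_2-\alpha_1)}\quad\text{if }\alpha_2<2\alpha_1,\qquad T^*=0\quad\text{otherwise}.
$$
If $T\le T^*$, then for every monotone problem and every $\mu\in\mathcal P(\Delta)$ there is $\bar\alpha\in\Delta$ with $V(\mu)=V(\delta_{\bar\alpha})$. If $T>T^*$, this fails for some scalar monotone problem and some density.

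*Proof.* Let $T\le T^*$ and $r=r_{\mu,0}$. The function $s^{\alpha_1}/\Phi_\mu(s)$ is the transform of a positive measure $\pi$. This follows from Lemma 2 for the translate of $\mu$ by $-\alpha_1$, and is trivial if $\mu=\delta_{\alpha_1}$. Taking Laplace transforms verifies the identities
$$
g_{\alpha_1}-r=\pi*\int(g_{2\alpha_1-\alpha}-g_{\alpha_1})\,d\mu(\alpha),\qquad 
r-g_{\alpha_2}=\pi*\int(g_{\alpha_1}-g_{\alpha_1+\alpha_2-\alpha})\,d\mu(\alpha).
$$
For $t\le T^*$ we have $g_{2\alpha_1-\alpha_2}(t)\ge g_{\alpha_1}(t)$. By log-concavity in $p$, it follows that $g_p(t)\ge g_{\alpha_1}(t)$ for $p\in[2\alpha_1-\alpha_2,\alpha_1]$, and $g_p(t)\le g_{\alpha_1}(t)$ for $p\ge\alpha_1$. Both integrands are thus non-negative, and
$$
g_{\alpha_2}\le r\le g_{\alpha_1}\qquad\text{on }(0,T].
$$

For large $\sigma$, the map $x\mapsto x_0+r*f(\cdot,x,u)$ is a contraction in the norm $\sup_te^{-\sigma t}|x(t)|$, uniformly in $u$ and $\mu$. For a fixed control, the iterates starting from $x_0$ stay above $x_0$ and increase with the kernel. Hence $V(\delta_{\alpha_2})\le V(\mu)\le V(\delta_{\alpha_1})$. The uniform contraction and the $L^1(0,T)$-continuity of $\alpha\mapsto g_\alpha$ show that $V(\delta_\alpha)$ is continuous in $\alpha$. This gives $\bar\alpha$.

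Now let $T>T^*$. Since $\Psi$ increases, $T^*<e^{\Psi(\alpha_1)}$. On the interval $U=(T^*,\min\{T,e^{\Psi(\alpha_1)}\})$ we have
$$
g_\alpha\le g_{\alpha_1}\quad(\alpha\in\Delta),\qquad g_{2\alpha_1-\alpha_2}<g_{\alpha_1}.
$$
When $\alpha_2\ge2\alpha_1$, the second inequality holds because $1/\Gamma\le0$ on $(-1,0]$.

Choose smooth nonzero functions $\phi,\chi\ge0$, compactly supported in $(0,T)$, such that $\varrho(t)=\int\chi(s+t)\phi(s)\,ds$ has support in $U$. Take $f=\phi(t)u$, $L=\chi(t)x$, $\Omega=[0,1]$ and $x_0=0$. Then
$$
V(\mu)=\int r_{\mu,0}\,\varrho\,dt=-\int X_{\mu,0}\,\varrho'\,dt .
$$
This is continuous in $\mu$, and $\max_\alpha V(\delta_\alpha)=V(\delta_{\alpha_1})$. By Lemma 3 and integration by parts,
$$
\frac{d}{d\theta}V(\mu^\theta)\Big|_{\theta=0^+}=\int(g_{\alpha_1}-g_{2\alpha_1-\alpha_2})\,\varrho\,dt>0 .
$$
So $V(\mu^\theta)>\max_\alpha V(\delta_\alpha)$ for small $\theta>0$, and the same holds for a nearby density. ∎

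## 4. An Illustrative Example

Consider the problem
$$
J=\int_0^T(1-cu)\,x\,dt\longrightarrow\max,\qquad m\,{}^C\mathbb D^\mu x=ux,\qquad u(t)\in[0,2],\qquad x(0)=x_0>0,
$$
where $c,m>0$ and $\mu\in\mathcal P([0,1])$ has no atom at $0$. After a shift of time, the example of [6] is the case $T=4$, $c=3$, $m\,d\mu=(\alpha/3)\,d\alpha$.

We first solve the problem directly. Put $r=r_{\mu,0}$, and let $y$ be the continuous solution of
$$
m\,y=r*\big(1+2(y-c)_+\big).
$$
Set $z(t)=y(T-t)$ and $q=1+2(z-c)_+$. For any control, Picard iteration gives $x>0$, and Fubini's theorem gives $\int_0^Tq\,(x-x_0)\,dt=\int_0^Tzux\,dt$. Therefore
$$
J=x_0\int_0^Tq\,dt+\int_0^T\big[(z-c)u-2(z-c)_+\big]x\,dt .
$$
The last integral is non-positive. It vanishes exactly when, almost everywhere, $u=2$ where $z>c$ and $u=0$ where $z<c$.

Let $\kappa=cm$, and define $\tau$ by $X_{\mu,0}(\tau)=\kappa$. Then $y=X_{\mu,0}/m<c$ before time $\tau$, and $y\ge X_{\mu,0}/m>c$ after it. The unique optimal control is thus
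$$
u^*(t)=\begin{cases}2,&t<T-\tau,\\0,&t>T-\tau.\end{cases}
$$
The formula proposed in [6] states that $\tau$ equals the single-order value
$$
\tau_{\bar\alpha}=\big(\kappa\,\Gamma(1+\bar\alpha)\big)^{1/\bar\alpha}\qquad\text{for some }\bar\alpha\in(0,1]. \tag{12}
$$

**Corollary 1.** For fixed $\kappa>0$, formula (12) is valid for every density $\mu$ if and only if $\kappa\notin[1,2)$.

*Proof.* Formula (12) means that $g_{1+\bar\alpha}(\tau)=\kappa$.

If $\kappa<1$, Theorem 1(a) gives $\min_\alpha g_{1+\alpha}(\tau)\le\kappa<1=g_1(\tau)$, so $\bar\alpha\in(0,1]$ exists.

If $\kappa\ge2$, Theorem 3 gives $X_{\mu,0}(2)\le2$, so $\tau\ge2$. The same theorem, with horizon $\tau$, provides $\bar\alpha$. It is nonzero because $\kappa\ne1$.

If $1\le\kappa<2$, let $t_0=\inf_{0<\alpha\le1}\tau_\alpha$. Convexity of $\log\Gamma$ gives $t_0\ge e^{\Psi(1)}$, and $t_0\le\tau_1=\kappa<2$. By compactness, $\max_\alpha g_{1+\alpha}(t_0)\ge\kappa$. Theorem 3 provides a density with $X_{\mu,0}(t_0)>\kappa$. For this density $\tau<t_0$, so (12) fails. ∎

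For the weight $\psi(\alpha)=\alpha/3$ of [6], the mass is $m=1/6$, although the value $1/2$ is printed there. Thus $\kappa=1/2$, and (12) is correct for that weight. Theorem 1(a) also gives $X_{\mu,0}(t)\ge\min(1,t)$, so the switch on the original interval $[1,5]$ occurs in $[9/2,5)$.

Weights of mass $1/2$ give $\kappa=3/2$. For some of them, the optimal control differs from that of every single-order problem with the same $m$.

## 5. Conclusions

The mean value order of a distributed-order derivative does not in general carry over to solutions. For scalar relaxation it is replaced by an exact alternative: either one order or a mixture of the two extreme orders reproduces the state at a given time. The alternative extends to the terminal and Lagrange problems for relaxation systems with orders up to $\beta_0$ and $\beta_1$, respectively. Near every order between the critical one and $1$, the single-order lower bound behind it fails. Theorems 3 and 4 give the exact range of the full mean value property in their respective settings.

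Two questions are left open. Theorem 2 concerns the optimal values, and we do not know whether the norm inequality in Theorem 1(b) holds beyond $\beta_0$. We also do not know whether Theorem 1(a) extends to the unstable case $\lambda<0$, where the resolvent kernel is no longer completely monotone.
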